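\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[square]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Jc}{\underline{J}^{\mathrm{cor}}}
\newcommand{\Ju}{\overline{J}^{\mathrm{cor}}}
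\newcommand{\JN}{\underline{J}^{N}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\mis}{\mathrm{mis}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf Large-Population Team Games with Markov Policies:\\
Concealed Correlation and the Cost of Identical Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon zero-sum games between two large teams with finite state and action spaces and Lipschitz dynamics and rewards. Each agent acts on its own state and the current empirical distributions. Guan, Afshari and Tsiotras state that identical strategies, computed from a game between two coordinators, are $O(N^{-1/2})$-optimal in this model. We show that this is false. A team can conceal a past public signal in the assignment of states to its agents. Identical strategies can then lose a constant, and the finite-population lower value need not converge.
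We then determine the correct rate. If the opponent can always influence its next distribution, the coordinator value is the limit and the loss is $O(1/\sqrt{\log N})$. This rate is sharp. For all dynamics with positive transition probabilities in which every agent's action matters, and every horizon $T\ge3$, the loss is $\Theta(1/\sqrt{\log N})$ on a nonempty open set of rewards. For sufficiently long fixed horizons, the same holds without positivity, and even if the opponent has $O(\log N)$ bits of shared memory. When the opponent's dynamics do not depend on the distributions, we characterize exactly when the approximation is valid against all teams and rewards.
\end{abstract}

\section{Introduction}

A contest between two swarms can be solved at scale only if the individual agents can be forgotten. Mean-field team theory does this by giving all agents of a team the same strategy and following only their distribution \citep{AM14}. \citet{GAT23} extended this reduction to two competing teams, a maximizing Blue team and a minimizing Red team. They replaced the teams by two coordinators who steer the distributions deterministically, and computed the max-min value of the coordinator game by dynamic programming.

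Two questions decide whether the reduction can be trusted:
\begin{enumerate}
\item Is it \emph{safe}? Does Blue's identical strategy secure the coordinator value against a finite Red team whose agents use different strategies?
\item Is it \emph{tight}? Could Blue secure more by giving its own agents different strategies?
\end{enumerate}
Theorem~4 of \citet{GAT23} states that the reduction is both safe and tight, up to an error $O(N^{-1/2})$. Safety is correct. Tightness is not, and this work determines what replaces it.

The obstruction is the information structure. A Markov policy sees the current distributions and no earlier ones. An empirical distribution records how many agents occupy each state, but not which agents do. Blue can therefore read a random signal from today's distribution and store it by rearranging its agents. Tomorrow each Blue agent knows the signal from its own index and state, while Red has forgotten it. Blue has acquired a secret common coin, which is valuable when the coordinator game has no value.

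Red has one defense. It can write on its own distribution, whose low-order digits barely affect the reward. These digits hold $\Theta(\log N)$ bits. We show that the resulting contest has the square-root law of one-way communication complexity, which gives the rate $1/\sqrt{\log N}$.

\subsection{Main Contributions}

All results concern the model of \citet{GAT23}, with a fixed horizon and a fixed ratio of team sizes.

First, the approximation can fail completely (Theorem~\ref{thm:fail}). In a two-state game, Blue secures $1/2$ while every identical strategy secures only $O(N^{-1/2})$. In another game the lower value has no large-population limit.

Second, if Red's reachable sets are never singletons, the coordinator value is the limit and identical strategies lose $O(1/\sqrt{\log N})$ (Theorem~\ref{thm:upper}). The bound also accounts for the number of distinct individual strategies that Blue uses.

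Third, this rate is attained for \emph{every} choice of dynamics with positive transition probabilities in which all agents have a real choice of action, on an open set of rewards (Theorem~\ref{thm:lower}). Horizon three suffices, and it is the shortest horizon at which this can happen. For longer horizons, positivity can be dropped and Red can be given $O(\log N)$ bits of memory. To gain this much, Blue needs $\Theta(\log N)$ distinct individual strategies.

Finally, for Red dynamics that do not depend on the distributions, we give a necessary and sufficient condition for the approximation to hold against all Blue dynamics and rewards (Theorem~\ref{thm:dich}).

\subsection{Related Work}

\paragraph{Mean-field team games.}
The model, the reachable sets and the coordinator game are due to \citet{GAT23}, who build on \citet{AM14} and \citet{NMT13}. The same $O(N^{-1/2})$ claim, made for the best identical policy, appears as Theorem~3.1 of \citet{JGT25}, where it motivates sharing one policy across a team in reinforcement learning. Theorem~\ref{thm:fail} contradicts that statement as well. \citet{SSY22} study equilibria of exchangeable team games and the role of common randomness. \citet{LL25} prove existence of equilibria for infinite teams that are given team-level randomization, without a finite-population convergence theorem. Here no team is given common randomness.

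\paragraph{Concealed correlation.}
Independent and correlated team max-min values differ in general \citep{vSK97}. Teams can create secret correlation through imperfect monitoring \citep{GT07} or by exploiting an opponent's bounded memory \citep{BN14,P13,BP19}. Extracting a secret from public randomness that an adversary cannot store is the idea of Maurer's bounded-storage model \citep{M92}. Our counterexamples use this principle. The cited games are long repeated games with a fixed set of players and prescribed memory or monitoring. Here the horizon is fixed, and each team's memory arises from its own population dynamics.

\paragraph{Communication and sketching.}
Our upper bound uses sampling to estimate inner products, as in \citet{KNR99}. It uses a fresh sample for each adaptive query, as in robust streaming \citep{BJWY20}. Encoding information in small perturbations of a control goes back at least to \citet{B73}. Our lower bound adapts the one-way Gap-Hamming bound \citep{IW03,W04,JKS08}, and we prove the version we need. The new work is to realize both sides of this trade-off inside general coupled mean-field dynamics, where every message is public and each team also has $\Theta(N)$ bits of private state.

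\subsection{Road Map}

\begin{enumerate}
\item Section~\ref{sec:form} formulates the finite-population game.
\item Section~\ref{sec:mf} gives two approximation lemmas.
\item Section~\ref{sec:cor} recalls the coordinator game and collects the guarantees that remain valid.
\item Section~\ref{sec:main} presents the main results, and Section~\ref{sec:ex} the counterexamples. The longer proofs are in the appendices.
\end{enumerate}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, and $\P(E)$ for the probability vectors on a finite set $E$. Distributions are row vectors. The norm $\norm{\cdot}$ is the $\ell^1$ norm, and $\norm{(\mu,\nu)}=\norm{\mu}+\norm{\nu}$. Two laws are \emph{$\delta$-close} if their total variation distance is at most $\delta$. We put $\epsilon_N=\sqrt{(\log N)/N}$. Constants $C,c>0$ and asymptotic notation may depend on the game, but never on $N$ or on the strategies.

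If $\zeta_1,\dots,\zeta_n$ are independent random elements of $\P(E)$, a variance computation and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lln}
\E\Big\lVert \frac1n\sum_{i=1}^n(\zeta_i-\E\zeta_i)\Big\rVert\le\sqrt{|E|/n}.
\end{equation}

\section{Problem Formulation}\label{sec:form}

Blue has $N_1$ agents and Red has $N_2$. The total is $N=N_1+N_2$, and the ratio $N_1/N\in(0,1)$ is fixed. Blue agent $i$ has state $X_{i,t}\in\X$ and actions in $\U$. Red agent $j$ has state $Y_{j,t}\in\Y$ and actions in $\V$. All four sets are finite, and the initial states are deterministic. The empirical distributions (EDs) are
\[
\M_t=\frac1{N_1}\sum_i\delta_{X_{i,t}},\qquad \N_t=\frac1{N_2}\sum_j\delta_{Y_{j,t}},\qquad S_t=(\M_t,\N_t).
\]

\subsection{Dynamics}

Given the current states and actions, the agents move independently. Blue agents use the kernel $f_t(\cdot|x,u,S_t)$ and Red agents use $g_t(\cdot|y,v,S_t)$, for $t=0,\dots,T-1$.

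\begin{assumption}\label{as:dyn}
The maps $s\mapsto f_t(\cdot|x,u,s)$ and $s\mapsto g_t(\cdot|y,v,s)$ are $L_0$-Lipschitz on $\P(\X)\times\P(\Y)$.
\end{assumption}

A \emph{local policy} is a map $\pi:\X\to\P(\U)$ for Blue, or $\sigma:\Y\to\P(\V)$ for Red. The uniform ones are $\pi^\circ$ and $\sigma^\circ$. Define the transition matrix
\[
F_t(s,\pi)(x,x')=\sum_u\pi(u|x)f_t(x'|x,u,s),
\]
and define $G_t(s,\sigma)$ from $g_t$ in the same way. For $s=(\mu,\nu)$, the \emph{reachable sets} are
\[
\R_{\mu,t}(s)=\{\mu F_t(s,\pi):\pi\},\qquad \R_{\nu,t}(s)=\{\nu G_t(s,\sigma):\sigma\}.
\]
They are convex and compact.

\subsection{Reward Structure}

Red pays Blue $\sum_{t=0}^T r_t(S_t)$.

\begin{assumption}\label{as:rew}
Each $r_t:\P(\X)\times\P(\Y)\to\mathbb R$ is Lipschitz.
\end{assumption}

Assumptions~\ref{as:dyn} and~\ref{as:rew} are those of \citet{GAT23}, and they hold throughout.

\subsection{Information Structure}

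Blue agent $i$ draws its action from $\phi_{i,t}(\cdot|X_{i,t},S_t)$, and Red agent $j$ from $\psi_{j,t}(\cdot|Y_{j,t},S_t)$. All draws are conditionally independent. We call the distinct sequences among $(\phi_{i,t})_t$, $i\in[N_1]$, the \emph{roles} of the team strategy $\phi$. A strategy with one role is \emph{identical}.

To measure the effect of memory, we also allow Red a \emph{$b$-bit register}. This is a process $W_{t+1}=w_t(W_t,S_t)$ with at most $2^b$ values, where Red chooses $W_0$ and the maps $w_t$. Every Red policy may then depend on $W_t$ as well. The game of \citet{GAT23} is the case $b=0$, and we omit $b$ in that case.

\subsection{Optimization Problem}

The \emph{guarantee} of $\phi$ and the \emph{lower value} are
\[
\JN_b(\phi)=\min_\psi\E_{\phi,\psi}\sum_{t=0}^Tr_t(S_t),\qquad \JN_b=\max_\phi\JN_b(\phi).
\]
Both are nonincreasing in $b$.

\begin{remark}\label{rm:seed}
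To bound $\JN_b(\phi)$ from above, we may let Red's strategy depend on a random \emph{seed} drawn before play. The minimum over $\psi$ is at most the average over seeds. This is only a proof device, because $\phi$ is fixed first and some value of the seed does at least as well as the average.
\end{remark}

\section{Mean-Field Approximation}\label{sec:mf}

Let $\Hh_t$ be generated by the seed, if there is one, and by all states up to time $t$. The lemmas in this section and the next allow the action distributions of the Red agents to be arbitrary $\Hh_t$-measurable functions. We realize each agent's move at each time by its own independent uniform noise variable. Put $\bar\M_{t+1}=\E[\M_{t+1}|\Hh_t]$ and $\bar\N_{t+1}=\E[\N_{t+1}|\Hh_t]$.

The first lemma is essentially Lemma~3 of \citet{GAT23}.

\begin{lemma}\label{lm:step}
We have $\bar\M_{t+1}\in\R_{\mu,t}(S_t)$ and $\bar\N_{t+1}\in\R_{\nu,t}(S_t)$. Moreover,
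\[
\E\big[\norm{S_{t+1}-(\bar\M_{t+1},\bar\N_{t+1})}\,\big|\,\Hh_t\big]\le CN^{-1/2}.
\]
\end{lemma}

\begin{proof}
Averaging the action distributions of the agents at each state gives local policies that produce the two conditional means. The estimate is~\eqref{eq:lln}.
\end{proof}

The second lemma says that Blue is predictable to anyone who remembers all past EDs. Fix $\phi$. For a sequence $h=(s_0,\dots,s_{t-1})$ of ED pairs, define
\begin{equation}\label{eq:mt}
m_t(h)=\frac1{N_1}\sum_i\delta_{X_{i,0}}\prod_{\tau=0}^{t-1}F_\tau\big(s_\tau,\phi_{i,\tau}(\cdot|\cdot,s_\tau)\big).
\end{equation}

\begin{lemma}\label{lm:unif}
Whatever Red does, $\E\norm{\M_t-m_t(S_0,\dots,S_{t-1})}\le C\epsilon_N$.
\end{lemma}

\begin{proof}
For each fixed $h$, run the Blue agents with their actual noise variables, but feed $s_\tau$ to their policies and kernels in place of $S_\tau$. Call the resulting ED $\M_t^h$. These agents are independent, and $\E\M_t^h=m_t(h)$. There are at most $(N+1)^{T(|\X|+|\Y|)}$ sequences $h$. Hoeffding's inequality and a union bound give $\E\max_h\norm{\M_t^h-m_t(h)}\le C\epsilon_N$. Finally, $\M_t=\M_t^h$ at the realized $h$.
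\end{proof}

\section{Zero-Sum Game Between Coordinators}\label{sec:cor}

The lower value of the coordinator game is given by $\Jc_T=r_T$ and
\begin{equation}\label{eq:dp}
\Jc_t(s)=r_t(s)+\max_{\mu'\in\R_{\mu,t}(s)}\ \min_{\nu'\in\R_{\nu,t}(s)}\Jc_{t+1}(\mu',\nu').
\end{equation}
The upper value $\Ju_t$ exchanges the max and the min. Writing the optimization over local policies gives
\begin{equation}\label{eq:lip}
\Lip(\Jc_t)\le\Lip(r_t)+(1+2L_0)\Lip(\Jc_{t+1}),
\end{equation}
and the same holds for $\Ju_t$. Let $\alpha^*$ be the identical Blue strategy that steers toward a maximizer in~\eqref{eq:dp}.

In~\eqref{eq:dp}, Red replies after seeing Blue's next distribution. In the finite game it must use a forecast.

\begin{lemma}\label{lm:reply}
Let $\hat\mu_{t+1}\in\P(\X)$ be $\Hh_t$-measurable for each $t$. Suppose that $\bar\N_{t+1}$ is always within distance $\delta$ of a minimizer of $\Jc_{t+1}(\hat\mu_{t+1},\cdot)$ on $\R_{\nu,t}(S_t)$. Then
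\[
\E\sum_{t=0}^T r_t(S_t)\le\Jc_0(S_0)+C\Big(\delta+N^{-1/2}+\sum_{t=1}^T\E\norm{\hat\mu_t-\M_t}\Big).
\]
\end{lemma}

\begin{proof}
By Lipschitz continuity,
\[
\Jc_{t+1}(\bar\M_{t+1},\bar\N_{t+1})\le\min_{\nu'\in\R_{\nu,t}(S_t)}\Jc_{t+1}(\bar\M_{t+1},\nu')+C\big(\delta+\norm{\hat\mu_{t+1}-\bar\M_{t+1}}\big).
\]
The minimum is at most $\Jc_t(S_t)-r_t(S_t)$, since $\bar\M_{t+1}$ is reachable. Apply Lemma~\ref{lm:step} and sum over $t$.
\end{proof}

Our object of study is the \emph{gap}
\[
\Gamma^N_b=\JN_b-\Jc_0(S_0).
\]

\begin{proposition}\label{pr:basic}
For every $b$ the following hold.
\begin{enumerate}
\item[(i)] $\JN_b(\alpha^*)\ge\Jc_0(S_0)-CN^{-1/2}$.
\item[(ii)] $\JN_b(\phi)\le\Jc_0(S_0)+CN^{-1/2}$ for every identical $\phi$.
\item[(iii)] $\JN_b\le\Ju_0(S_0)+CN^{-1/2}$.
\item[(iv)] If $T\le2$, or if $b\ge T(|\X|+|\Y|)\log_2(N+1)$, then $\Gamma^N_b\le C\epsilon_N$.
\end{enumerate}
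\end{proposition}

\begin{proof}
Under $\alpha^*$, we have $r_t(S_t)+\Jc_{t+1}(\bar\M_{t+1},\bar\N_{t+1})\ge\Jc_t(S_t)$. Lemma~\ref{lm:step} and summation give (i). Exchanging the teams gives (iii). For (ii), $\bar\M_{t+1}$ is a function of $S_t$, so Red can use it as the forecast in Lemma~\ref{lm:reply}. In (iv), Red knows $S_0,\dots,S_t$ at each decision time $t$. It uses the forecast $m_{t+1}(S_0,\dots,S_t)$, and Lemma~\ref{lm:unif} applies.
\end{proof}

Part (i) is Lemma~5 of \citet{GAT23}. By (i) and (ii), \emph{the loss from using $\alpha^*$, or the best identical strategy, is $\Gamma^N_b+O(N^{-1/2})$}. By (iii), this loss is $O(N^{-1/2})$ whenever the coordinator game has a value.

\section{Main Results}\label{sec:main}

\subsection{Failure of the Approximation}

\begin{theorem}\label{thm:fail}
\begin{enumerate}
\item[(i)] There is a game with $T=3$, two states and two actions per team, and deterministic uncoupled dynamics with the following property. For all even $N_1,N_2$, it has a saddle point with value $1/2$, while $\Jc_0(S_0)=0$. Every identical Blue strategy guarantees only $O(N^{-1/2})$.
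\item[(ii)] There is a game with $T=3$, $N_1=N_2$ and fixed $S_0$ in which $\JN\ge1/2$ for even $N_1$, and $\JN\le0.35$ for all large odd $N_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:ex}.
\end{proof}

\begin{remark}
The error in \citet{GAT23} is in the proof of their Lemma~6, which expands the finite-population lower value by a Bellman recursion over joint states. That recursion lets Red choose a different policy for each joint state of Blue. An admissible Red policy must be the same at all Blue joint states that have the same ED.
\end{remark}

\subsection{Performance Guarantees}

In both counterexamples there is a time at which Red's actions can have no effect. Excluding this restores the limit.

\begin{assumption}\label{as:red}
No reachable set $\R_{\nu,t}(s)$ is a singleton.
\end{assumption}

This holds, for example, if $g_t(\cdot|y,v,s)$ is nonconstant in $v$ for all $t,y,s$.

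\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:red}, there are $C,c>0$ such that every Blue strategy $\phi$ with $R$ roles satisfies
\begin{equation}\label{eq:roles}
\JN(\phi)\le\Jc_0(S_0)+\frac{C}{\sqrt{R\,(N^{c/R}-1)}}.
\end{equation}
In particular, $|\Gamma^N|=O(1/\sqrt{\log N})$, and $\alpha^*$ is $O(1/\sqrt{\log N})$-optimal.
\end{theorem}

\begin{proof}
Red forecasts Blue by simulating a sample of Blue agents (Lemma~\ref{lm:replica}). It carries the encrypted state of the simulation from step to step in its own ED (Lemma~\ref{lm:write}). Appendix~\ref{ap:upper} combines these lemmas to obtain~\eqref{eq:roles}. The last assertion follows from $R(N^{c/R}-1)\ge c\log N$ and Proposition~\ref{pr:basic}(i).
\end{proof}

Applying the theorem to each team in turn relates the existence of a value in the two games.

\begin{corollary}
Suppose that neither team has a singleton reachable set. Then the difference between the upper and lower values of the finite game is $\Ju_0(S_0)-\Jc_0(S_0)+O(1/\sqrt{\log N})$.
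\end{corollary}

\subsection{Sharpness of the Logarithmic Rate}

\begin{assumption}\label{as:blue}
For all $t,x,s$, the map $u\mapsto f_t(\cdot|x,u,s)$ is nonconstant.
\end{assumption}

We equip reward sequences with the norm $\max_t(\sup|r_t|+\Lip(r_t))$.

\begin{theorem}\label{thm:lower}
Fix any dynamics satisfying Assumptions~\ref{as:red} and~\ref{as:blue}, and any initial states with $\norm{S_0-s_0}=O(N^{-1/2})$ for some fixed $s_0$. Suppose that either
\begin{enumerate}
\item[(a)] all transition probabilities are positive, $T\ge3$ and $b=0$; or
\item[(b)] $T\ge12(|\X|+|\Y|)+4\beta$ and $b\le\beta\log_2N$, for a fixed $\beta\ge0$.
\end{enumerate}
Then there is a nonempty open set of reward sequences, independent of $N$, on which
\[
\Gamma^N_b=\Theta\big(1/\sqrt{\log N}\big).
\]
The lower bound is achieved by a Blue strategy with $O(\log N)$ roles.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, Blue extracts $k=\Theta(\log N)$ random signs from the low-order digits of the EDs and stores them in pairs of subteams. The two halves of each pair cancel in the ED. At the last step, Blue moves its ED in proportion to the inner product of the stored signs with fresh public signs. This displacement has order $k^{-1/2}$. Red retains too little information to match it (Lemma~\ref{lm:gap}), and the reward pays Blue for the mismatch. Appendix~\ref{ap:lower} gives the details.
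\end{proof}

\begin{remark}
By~\eqref{eq:roles}, a gain of order $1/\sqrt{\log N}$ requires $R=\Omega(\log N)$, so the number of roles is optimal in order. With a bounded number of roles, the gain is polynomially small.
\end{remark}

\begin{remark}
Case (b) covers a Red team that recalls any fixed number of past EDs, provided the horizon is long enough. Together with Proposition~\ref{pr:basic}(iv), it shows that Red's memory has an abrupt effect. For long horizons, the gap can be of order $1/\sqrt{\log N}$ when $b$ is a small multiple of $T\log N$. It is always $O(\epsilon_N)$ when $b$ is a large multiple of $T\log N$.
\end{remark}

\subsection{Independent Dynamics}

Suppose now that $g_t(\cdot|y,v)$ does not depend on the EDs. Let the initial Red EDs converge to $\nu_0$ and be supported on $\Y_0=\operatorname{supp}\nu_0$. Let $\Y_{t+1}$ be the set of states that can be entered from $\Y_t$ at time $t$.

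\begin{definition}
Time $t$ is \emph{active} if $g_t(\cdot|y,v)$ is nonconstant in $v$ for some $y\in\Y_t$. Red \emph{pauses} if there are $1\le t<t'\le T-1$ with $t$ inactive and $t'$ active.
\end{definition}

\begin{theorem}\label{thm:dich}
In this setting the following hold.
\begin{enumerate}
\item[(i)] If Red does not pause, then $|\Gamma^N|=O(1/\sqrt{\log N})$ for all Lipschitz Blue dynamics and rewards.
\item[(ii)] If Red pauses, then $\liminf_N\Gamma^N>0$ for some two-state Blue team and some Lipschitz rewards.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:dich}.
\end{proof}

\section{Examples}\label{sec:ex}

In both examples $T=3$, the next state of a Blue agent equals its action, and all Blue agents start at $0$. The only nonzero reward is
\[
r_3(\mu,\nu)=|\mu(1)-\nu(1)|.
\]

\subsection{Example 1: A Constant Loss}

Let $\X=\Y=\U=\V=\{0,1\}$, with $N_1,N_2$ even. Red agents start at $0$ and cannot move at times $0$ and $1$. At time $2$, a Red agent's next state equals its action. The Red coordinator can match any $\mu_3$, so $\Jc_0=0$. By Proposition~\ref{pr:basic}(ii), identical Blue strategies guarantee $O(N^{-1/2})$.

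Consider the following Markov strategy for Blue.
\begin{itemize}
\item At time $0$, agent $1$ plays a fair bit $Z$ and the others play $0$. Thus $\M_1(1)=Z/N_1$.
\item At time $1$, agent $i$ reads $Z$ from $\M_1$ and plays $Z+i \bmod 2$. Thus $\M_2=(\frac12,\frac12)$.
\item At time $2$, agent $i$ plays $X_{i,2}-i\bmod2$, which equals $Z$. Thus $\M_3(1)=Z$.
\end{itemize}
Everything that Red observes at time $2$ is deterministic. Hence $\N_3$ is independent of $Z$, and the expected reward is $1/2$ against every Red strategy. Conversely, Red holds every Blue strategy to $1/2$ by splitting evenly. This proves Theorem~\ref{thm:fail}(i).

\subsection{Example 2: No Large-Population Limit}

Let $N_1=N_2=n$, $\X=\U=\V=\Z_3$ and $\Y=\Z_3\cup\{\bot\}$. Red agents start at $\bot$ and cannot move at time $0$. At time $1$, action $v$ leads to state $v$ with probability $|2\mu(2)-1|$, and to $\bot$ otherwise. At time $2$, action $v$ leads to state $v$.

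If $n$ is even, Blue plays as in Example~1, except that at time $0$ it sends $n/2$ agents other than agent $1$ to state $2$. All Red agents then stay at $\bot$ until time $2$, so $\JN\ge1/2$.

If $n$ is odd, then $|2\M_1(2)-1|\ge1/n$ surely. Fix $\phi$. Red's seed consists of a uniform Blue index, noise variables for simulating that agent, and an independent uniform $\kappa\in\Z_3$. Let $\tilde X_t$ be the state of the simulated agent when it is fed the observed EDs. The seed determines $\tilde X_1$, so at time $1$ all Red agents can play $\tilde X_2+\kappa$.

This action is uniform and independent of the simulation's index and noise. Therefore $h=(S_0,S_1,S_2)$ is independent of them too, and
\[
\Prob(\tilde X_3=1\,|\,h)=m,\qquad\text{where } m=m_3(h)(1).
\]

With probability at least $1-(1-1/n)^n\ge1-1/e$, some Red agent leaves $\bot$. On this $h$-measurable event, Red recovers $\tilde X_2$ from $\N_2$ and computes $\tilde X_3$. Each Red agent then plays $1$ with probability $3/4$ if $\tilde X_3=1$, and with probability $1/4$ otherwise. Off this event, each plays $1$ with probability $1/2$. For all $m\in[0,1]$,
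\[
m\,|m-\tfrac34|+(1-m)\,|m-\tfrac14|\le\tfrac14,\qquad |m-\tfrac12|\le\tfrac12 .
\]
Lemmas~\ref{lm:step} and~\ref{lm:unif} and Remark~\ref{rm:seed} give $\JN\le\frac14+\frac1{4e}+O(\epsilon_N)$. This proves Theorem~\ref{thm:fail}(ii).

\section{Conclusion}

Under Markov mean-field sharing, the coordinator game always gives a safe strategy, but it need not give the value. It gives the limiting lower value when the opponent can move its own distribution at every step. The worst-case error is then of order $1/\sqrt{\log N}$, because the opponent's distribution holds only logarithmically many bits. These results are asymptotic for a fixed horizon, and we have not optimized the constants. Particular rewards can give faster convergence, as Proposition~\ref{pr:basic}(iii) shows. The dependence on the horizon, and a formula for the limiting values when Red pauses, remain open.

\begin{appendices}

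\section{Proof of the Performance Guarantees}\label{ap:upper}

Throughout this appendix $N$ is large and $K=\lfloor N^{1/16}\rfloor$. Small $N$ are covered by increasing $C$.

\subsection{Forecasting with a Small Memory}

Fix a Blue strategy with $R$ roles, and put
\[
k=\big\lfloor R\,(K^{1/(RT|\X|)}-1)\big\rfloor .
\]
Then $k\ge1$ for large $N$, uniformly in $R$. Red simulates $T$ independent batches of $k$ Blue agents, which we call \emph{replicas}. Batch $t\in[T]$ is used only to forecast $\M_t$. Its state at time $\tau$ is an array $\Xi^t_\tau$ that counts its replicas by role and state.

The seed of batch $t$ has two parts. The first is a list of $k$ independent uniform Blue indices, whose roles and initial states give $\Xi_0^t$. The second is a table. For each time $\tau$, ED pair $s$ and array $\Xi$, the table contains an independent sample $U^t_\tau(s,\Xi)$ of the next array. This sample is obtained by moving each replica independently, using its role and the kernel at $(\tau,s)$. Define
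\[
\Xi^t_{\tau+1}=U^t_\tau(S_\tau,\Xi^t_\tau),
\]
and let $\hat\mu_t$ be the ED of the replicas in $\Xi^t_t$.

Given the seed, the numbers $k_1,\dots,k_R$ of replicas of each role in a batch are fixed. By the inequality of arithmetic and geometric means, the number of possible arrays for that batch is at most
\[
\prod_{j=1}^R(k_j+1)^{|\X|}\le(1+k/R)^{R|\X|}\le K^{1/T}.
\]
So there is a seed-dependent injection $\mathrm{enc}$ of the possible tuples $(\Xi^t_\tau)_{t\in[T]}$ into $\Z_K$. Add independent uniform pads $\kappa_\tau\in\Z_K$ to the seed, and put
\[
D_\tau=\mathrm{enc}\big((\Xi^t_\tau)_{t\in[T]}\big)+\kappa_\tau .
\]
Given the seed, $D_{\tau+1}$ and $\hat\mu_{\tau+1}$ are functions of $(D_\tau,S_\tau)$. Since $S_0$ is fixed, the seed alone determines $D_0$ and $D_1$.

\begin{lemma}\label{lm:replica}
Suppose that at each time $\tau$ all Red agents use a local policy that is a fixed function of $(\tau,S_\tau,\hat\mu_{\tau+1},D_{\tau+1})$. Then
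\[
\E\norm{\hat\mu_t-\M_t}\le\sqrt{|\X|/k}+C\epsilon_N\qquad\text{for all } t\in[T].
\]
\end{lemma}

\begin{proof}
The arrays at time $\tau$ are functions of the batch seeds, the agents' noise, and $\kappa_1,\dots,\kappa_{\tau-1}$. The pad $\kappa_\tau$ is independent of all these. Hence $D_1,\dots,D_T$ are independent and uniform, and jointly independent of the batch seeds and the agents' noise.

By induction, $h=(S_0,\dots,S_{t-1})$ is a function of $D_1,\dots,D_{t-1}$, the agents' noise, and the seeds of batches $1,\dots,t-1$. So $h$ is independent of the seed of batch $t$. Conditionally on $h$, the forecast $\hat\mu_t$ is therefore distributed as the ED of $k$ independent draws from $m_t(h)$. Apply~\eqref{eq:lln} and Lemma~\ref{lm:unif}.
\end{proof}

\subsection{Writing on the Empirical Distribution}

Red may forget the direction in which it was able to move, so the decoder must work for every direction. Let $\mathrm{dec}(\nu)\in\Z_K$ be the integer nearest to $N^{1/4}\norm{\nu}_2^2$, reduced modulo $K$.

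\begin{lemma}\label{lm:write}
Let $\R\subseteq\P(\Y)$ be convex and compact, with Euclidean diameter at least $N^{-1/32}$. For every $\nu^0\in\R$ and $D\in\Z_K$, there are $\nu^1\in\R$ and $z\in[0,N^{-1/32}]$ such that $\nu=(1-z)\nu^0+z\nu^1$ satisfies
\[
\mathrm{dec}(\nu')=D\qquad\text{whenever }\nu'\in\P(\Y)\text{ and }\norm{\nu'-\nu}<\tfrac14N^{-1/4}.
\]
\end{lemma}

\begin{proof}
Choose $\nu^1$ at Euclidean distance at least $N^{-1/32}/2$ from $\nu^0$. The admissible points $\nu$ form a segment of length $\ell\ge N^{-1/16}/2$. The average of $\norm{\cdot}_2^2$ at its endpoints exceeds the value at its midpoint by $\ell^2/4$. So $N^{1/4}\norm{\nu}_2^2$ covers an interval of length at least $N^{1/8}/16\ge K$. Choose $\nu$ at which it is an integer congruent to $D$. The claim follows from $\big|\norm{\nu'}_2^2-\norm{\nu}_2^2\big|\le2\norm{\nu'-\nu}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

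The diameter of $\R_{\nu,t}(s)$ is continuous in $s$ and positive. By compactness, it exceeds $N^{-1/32}$ for all $t,s$ when $N$ is large.

Consider first an ideal play in which Red remembers $D_t$. At time $t$, it computes $\hat\mu_{t+1}$ and $D_{t+1}$. It selects a minimizer $\nu^0$ of $\Jc_{t+1}(\hat\mu_{t+1},\cdot)$ on $\R_{\nu,t}(S_t)$. It then applies Lemma~\ref{lm:write} to $\nu^0$ and $D_{t+1}$, and uses a local policy with $\bar\N_{t+1}=\nu$. All selections follow fixed rules. By Lemmas~\ref{lm:reply} and~\ref{lm:replica}, the expected reward is at most
\begin{equation}\label{eq:ideal}
\Jc_0(S_0)+C\big(k^{-1/2}+N^{-1/32}\big).
\end{equation}
By Lemma~\ref{lm:step} and Markov's inequality, the event
\begin{equation}\label{eq:good}
\norm{\N_t-\bar\N_t}<\tfrac14N^{-1/4}\quad\text{for all }t\in[T]
\end{equation}
has probability $1-O(N^{-1/4})$. On this event, $\mathrm{dec}(\N_t)=D_t$ for all $t\ge1$.

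In the real play, Red uses $\mathrm{dec}(\N_t)$ in place of $D_t$ for $t\ge2$, and plays $\sigma^\circ$ if this is not a valid code. For each seed, this is an admissible Markov strategy. When run with the same noise, the real and ideal plays coincide on~\eqref{eq:good}. Rewards are bounded, so Remark~\ref{rm:seed} shows that~\eqref{eq:ideal} also bounds $\JN(\phi)$, with a larger $C$.

Finally, take $c=1/(32T|\X|)$. For large $N$ we have $k\ge\frac12R(N^{c/R}-1)$. Bernoulli's inequality gives $R(N^{c/R}-1)\le N^c$, so the term $N^{-1/32}$ is absorbed. This proves~\eqref{eq:roles}. \qed

\subsection{Proof of Theorem~\ref{thm:dich}}\label{ap:dich}

\emph{Part (i).} If Red does not pause, the active times in $[T-1]$ form an interval $\{1,\dots,t^*\}$, where $t^*=0$ is allowed. After time $t^*$, Red's reachable sets are singletons, so it needs no forecast and plays $\sigma^\circ$. It needs to write $D_{t+1}$ only for $1\le t<t^*$.

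We modify the preceding proof. Put $\theta=1/\log N$. At times $t\le t^*$, replace the minimizer $\nu^0$ by
\[
(1-\theta)\nu^0+\theta\,\N_tG_t(\sigma^\circ).
\]
Then apply Lemma~\ref{lm:write} if $1\le t<t^*$ and its diameter condition holds. This adds $O(\theta)$ to~\eqref{eq:ideal}. It also ensures that $\bar\N_{t+1}\ge\frac\theta2\N_tG_t(\sigma^\circ)$ in every coordinate.

On~\eqref{eq:good}, induction gives $\min_{y\in\Y_t}\N_t(y)\ge c\,\theta^t$ for $t\le t^*$. At an active time, the reachable set thus has diameter at least $c'\theta^t\ge N^{-1/32}$. All required messages are therefore written and decoded correctly on~\eqref{eq:good}. The rest of the proof is unchanged.

\emph{Part (ii).} Let $t<t'$ witness the pause, and take the Blue dynamics of Example~1. Run $\sigma^\circ$ from $\nu_0$ until time $t'$. The resulting distribution has support $\Y_{t'}$, so its reachable set is not a singleton. Some coordinate $\nu(y^\circ)$ covers an interval $[a,a+\delta]$ on this set, with $\delta>0$. Let the only nonzero reward be
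\[
r_{t'+1}(\mu,\nu)=|\nu(y^\circ)-a-\delta\mu(1)|.
\]
Then $\Jc_0(\delta_0,\nu_0)=0$, and so $\Jc_0(S_0)\to0$.

Blue stays at $0$ until agent $1$ draws the bit $Z$ at time $t-1$. It stores $Z$ at time $t$ as in Example~1, holds its states, and decodes $Z$ at time $t'$. If $N_1$ is odd, its last agent stays at $0$ throughout.

Among the Blue EDs up to time $t'$, only $\M_t$ depends on $Z$. Red's actions at time $t$ have no effect. Thus $\N_{t'+1}$ is independent of $Z$, and Blue secures at least $\frac\delta2(1-1/N_1)$. \qed

\section{Proof of the Lower Bound}\label{ap:lower}

In case (a) we first treat $T=3$, and extend to larger $T$ at the end. Put $n=T-2$ and $s_0=(\mu_0,\nu_0)$. Assumptions~\ref{as:red} and~\ref{as:blue} imply $|\X|,|\Y|\ge2$.

\subsection{The Blue Strategy}

A \emph{direction} is an array $\theta(u|x)$ with $\sum_u\theta(u|x)=0$ and $|\theta(u|x)|\le1/|\U|$. Then $\pi^\circ+z\theta$ is a local policy for all $|z|\le1$. Red directions are defined likewise. We extend $F_t$ and $G_t$ linearly to directions, and note that $\norm{pF_t(s,\theta)}\le\norm{p}$.

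By Assumption~\ref{as:blue}, for every $t$, $s$ and row vector $p\ne0$, some direction satisfies $pF_t(s,\theta)\ne0$. Consequently some local policy, namely $\pi^\circ$ or $\pi^\circ+\theta$, satisfies $pF_t(s,\pi)\ne0$.

\paragraph{Reference flow.}
We construct a flow $s_t^*=(\mu_t^*,\nu_t^*)$ forward from $s_0^*=s_0$, and abbreviate $F_t^*(\cdot)=F_t(s_t^*,\cdot)$. Let $p_{a,0}=\mu_0$ for $a=0,\dots,n$. For $a\in[n]$, let $\Delta_{a,t}=0$ for $t\le a$, and make the following choices.
\begin{itemize}
\item At $t=a$, choose a direction $\theta_a$ with $\Delta_{a,a+1}:=p_{a,a}F_a^*(\theta_a)\ne0$.
\item For $a<t<T-1$, choose a local policy $\pi_{a,t}$ with $\Delta_{a,t+1}:=\Delta_{a,t}F^*_t(\pi_{a,t})\ne0$.
\item At $t=T-1$, choose a direction $\theta_a'$ with $\eta_a:=\Delta_{a,T-1}F^*_{T-1}(\theta_a')\ne0$.
\end{itemize}
All other $\pi_{a,t}$, including those with $a=0$, equal $\pi^\circ$. The flow is updated by
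\[
p_{a,t+1}=p_{a,t}F_t^*(\pi_{a,t}),\qquad
\mu^*_{t+1}=\frac12p_{0,t+1}+\frac1{2n}\sum_{a=1}^np_{a,t+1},\qquad
\nu^*_{t+1}=\nu_t^*G_t(s_t^*,\sigma^\circ).
\]
We have $\norm{\eta_a}\le1$. Fix $\lambda\in[-1,1]^\X$ with $\lambda_0:=\min_a|\lambda\cdot\eta_a|>0$. By Assumption~\ref{as:red}, there is a Red direction $\vartheta$ with
\[
\eta:=\nu^*_{T-1}G_{T-1}(s^*_{T-1},\vartheta)\ne0 .
\]
Fix $\chi\in\mathbb R^\Y$ with $\chi\cdot\eta=1$. None of these objects depends on $N$.

\paragraph{Strategy.}
Lemma~\ref{lm:ext} below specifies an integer $m=\Theta(\log N)$ and a map $\Ext$ from ED pairs to $[n]\times\{\pm1\}^m$. Put $k=nm$. For $a\in[n]$, let $Z_a\in\{\pm1\}^m$ be the second component of $\Ext(S_a)$. Write
\[
Z=(Z_1,\dots,Z_n)\in\{\pm1\}^k,\qquad (A,Q)=\Ext(S_{T-1}).
\]

Form $2k$ groups indexed by $(a,l,\varsigma)\in[n]\times[m]\times\{\pm1\}$. Each group contains $\lfloor N_1\M_0(x)/(4k)\rfloor$ agents with initial state $x$, for every $x$. The remaining agents, at least $N_1/2$ in number, are \emph{free} and always use $\pi^\circ$. Group $(a,l,\varsigma)$ uses
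\[
\pi^\circ+\varsigma Z_{a,l}\,\theta_a\ \text{ at time }a,\qquad
\pi^\circ+\varsigma\mathbf 1_{\{A=a\}}Q_l\,\theta_a'\ \text{ at time }T-1,
\]
and uses $\pi_{a,t}$ at all other times. This is a Markov strategy with at most $2k+1$ roles.

Suppose that the kernels in~\eqref{eq:mt} are evaluated at $s_\tau^*$, with the local policies left unchanged. Starting from $\mu_0$, group $(a,l,\varsigma)$ then has law $p_{a,t}+\varsigma Z_{a,l}\Delta_{a,t}$ at times $t<T$. The signed terms cancel between $\varsigma=1$ and $\varsigma=-1$. At time $T$, the average over these two groups is $p_{a,T}+\mathbf 1_{\{A=a\}}Z_{a,l}Q_l\eta_a$. The team average is therefore $\mu_t^*+\xi_t+O(N^{-1/2})$, where
\[
\xi_t=0\quad(t<T),\qquad \xi_T=\frac{\langle Z_A,Q\rangle}{2k}\,\eta_A .
\]
Restoring the true kernels changes this average by at most $L_0\sum_{\tau<t}\norm{S_\tau-s_\tau^*}$. Lemma~\ref{lm:unif} now gives, against every Red strategy,
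\begin{equation}\label{eq:track}
\E\norm{\M_t-\mu_t^*-\xi_t}\le L_0\sum_{\tau<t}\E\norm{S_\tau-s_\tau^*}+O(\epsilon_N).
\end{equation}

\subsection{Extracting Public Randomness}

Put $q=\lfloor\log N/(8\log|\Y|)\rfloor$, so that $q=\Theta(\log N)$ and $|\Y|^q\le N^{1/8}$. In the next lemma, $\Sigma$ summarizes the information that Red's register and $q$ chosen Red agents carry into the last step. It also contains what the EDs carry from the past.

\begin{lemma}\label{lm:ext}
One can choose $m=\Theta(\log N)$ and $\Ext$ with the following property. For every Red strategy and all indices $j_1,\dots,j_q$, there is a random variable $\Sigma$ that determines $W_{T-1}$ and $Y_{j_1,T-1},\dots,Y_{j_q,T-1}$, and there is a random ED pair $\tilde S$, such that:
\begin{enumerate}
\item[(i)] the law of $Z$ is $o(1)$-close to uniform;
\item[(ii)] with probability $1-o(1)$, $\Sigma$ lies in a deterministic set of size at most $2^kN^{-1/8}$;
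\item[(iii)] the laws of $(Z,\Sigma,\tilde S)$ and $(Z,\Sigma,S_{T-1})$ are $O(N^{-c})$-close;
\item[(iv)] given $\Sigma$, the variables $Z$ and $\tilde S$ are independent, and $\Ext(\tilde S)$ is $O(N^{-c})$-close to uniform.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof in case (b)]
Identify $\X$ with $\{1,\dots,|\X|\}$. Put $m=\lfloor\frac14\log_2N\rfloor$ and $K=|\X|!\,n2^m+1$. Define $\Ext(\mu,\nu)$ by reducing the integer $N_1\sum_xx\mu(x)$ first modulo $K$ and then modulo $n2^m$.

By Assumption~\ref{as:blue}, the next state of a free agent is never deterministic. By compactness, its law has two atoms of mass at least some $c_0>0$. Their difference is coprime to $K$. Every nontrivial Fourier coefficient of this law on $\Z_K$ therefore has modulus at most $\exp(-c/K^2)$.

Let $\G_t$ be generated by $\Hh_t$ and the next states of all agents other than the free ones. Given $\G_t$, the sum of the free agents' next states is $K\exp(-cN_1/(2K^2))$-close to uniform modulo $K$. Since $K=\Theta(N^{1/4})$, it follows that $\Ext(S_{t+1})$ is $O(N^{-1/4})$-close to uniform given $\G_t$. Applying this for $t=0,\dots,n-1$ proves (i).

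Let $\Sigma$ consist of:
\begin{itemize}
\item $S_{T-2}$ and the state counts of the free agents at time $T-2$;
\item $\N_{T-1}$ and the state counts of the other Blue agents at time $T-1$;
\item $W_{T-1}$ and the states of the $q$ chosen Red agents at time $T-1$.
\end{itemize}
Both $Z$ and $\Sigma$ are $\G_{T-2}$-measurable. The free agents all use the same policy, so the law of $S_{T-1}$ given $\G_{T-2}$ depends only on $\Sigma$. Thus (iii) and (iv) hold with $\tilde S=S_{T-1}$.

Finally, $\Sigma$ has at most $(N+1)^{3|\X|+2|\Y|+\beta}N^{1/8}$ values. We have $2^k\ge2^{-n}N^{n/4}$ and $n/4\ge3|\X|+2|\Y|+\beta+1$. This proves (ii).
\end{proof}

\begin{proof}[Proof in case (a)]
Here $T=3$, $n=1$, and there is no register. Choose a reference state for each team. Let $\mathbf c(s)\in\Z^d$, with $d=|\X|+|\Y|-2$, list the numbers of agents at the other states. Put $\varepsilon=1/(20|\Y|)$, and let $K$ be the largest power of two not exceeding $N^{1/2-\varepsilon}$. Let $\Ext(s)$ be the $m=d\log_2K$ binary digits of $\mathbf c(s)\bmod K$, written as signs.

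By compactness, all transition probabilities are at least some $p>0$. Split the Blue agents, and the Red agents other than $j_1,\dots,j_q$, into $d$ classes of size $\Theta(N)$. There is one class for each non-reference state of the corresponding team.

We realize a transition as follows. Each agent in the class of state $x$ is independently \emph{flagged} with probability $2p$. A flagged agent chooses between $x$ and the reference state by a fair coin. An unflagged agent uses the residual law. With probability $1-e^{-\Omega(N)}$, every class has at least $n_0$ flagged agents, for a fixed integer $n_0=\Theta(N)$.

Let $\G_t$ be generated by $\Hh_t$, the flags, and all next states except those of the first $n_0$ flagged agents in each class. Off the exceptional event,
\[
\mathbf c(S_{t+1})=H_t+B_t .
\]
Here $H_t$ is $\G_t$-measurable, while $B_t$ is independent of $\G_t$ and has independent $\mathrm{Bin}(n_0,1/2)$ coordinates. On the exceptional event, put $H_t=0$ and draw $B_t$ afresh.

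A $\mathrm{Bin}(n_0,1/2)$ variable and its unit shift are $n_0^{-1/2}$-close. So $B_t$ and $B_t+z$ are $O(N^{-\varepsilon})$-close whenever $\norm{z}_\infty\le K$. Averaging over $z\in\{0,\dots,K-1\}^d$ shows that $B_t\bmod K$ is $O(N^{-\varepsilon})$-close to uniform. Taking $t=0$ proves (i).

For $t=1$, let $H'=K\lfloor H_1/K\rfloor$, rounded in each coordinate. Let $\Sigma$ consist of $H'$ and the states of the $q$ chosen Red agents at time $2$. Define $\tilde S$ by $\mathbf c(\tilde S)=H'+B_1$. The pair $(Z,\Sigma)$ is $\G_1$-measurable, so the shift estimate gives (iii) and (iv).

It remains to prove (ii). Paired groups have the same initial composition and use opposite perturbations at time $1$. Hence, exactly,
\[
m_2(S_0,S_1)=\M_0F_0(S_0,\pi^\circ)F_1(S_1,\pi^\circ).
\]
This is Lipschitz in $S_1$, and $\E\norm{S_1-\E S_1}=O(N^{-1/2})$. By Lemma~\ref{lm:unif}, $\M_2$ has expected distance $O(\epsilon_N)$ from a deterministic vector. So, with probability $1-o(1)$, the Blue coordinates of $H_1$ are within $O(N^{1/2+\varepsilon})$ of a deterministic vector.

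On this event, each Blue coordinate of $H'$ has $O(N^{2\varepsilon})$ possible values. Each Red coordinate has $O(N^{1/2+\varepsilon})$. Since $2^k=\Theta(N^{(1/2-\varepsilon)d})$, the number of values of $\Sigma$ divided by $2^k$ is at most
\[
C\,N^{1/8-(|\X|-1)(1/2-3\varepsilon)+2\varepsilon(|\Y|-1)}\le CN^{-1/5}.
\]
This proves (ii).
\end{proof}

\subsection{Red Cannot Match the Displacement}

\begin{lemma}\label{lm:gap}
There is a constant $L\ge1$ such that, for all large $N$ and every Red strategy,
\[
\E\norm{\xi_T}^2\le\frac1k,\qquad
\E\big|\chi\cdot(\N_T-\nu_T^*)-L\,\lambda\cdot\xi_T\big|\ge\frac2{\sqrt k}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Red's private states reduce to a sample.}
Let $\gamma_j\in\P(\Y)$ be the law of $Y_{j,T}$ given $\Hh_{T-1}$. It is a function of $(Y_{j,T-1},S_{T-1},W_{T-1})$, and $\bar\N_T$ is the average of the $\gamma_j$. Draw $j_1,\dots,j_q$ uniformly and independently of the play. By~\eqref{eq:lln},
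\[
\E\Big\lVert\frac1q\sum_{l=1}^q\gamma_{j_l}-\bar\N_T\Big\rVert\le\sqrt{|\Y|/q}.
\]
Fix deterministic indices for which this bound holds, and apply Lemma~\ref{lm:ext} to them. The variable
\[
\zeta=\chi\cdot\Big(\frac1q\sum_l\gamma_{j_l}-\nu^*_T\Big)
\]
is a bounded function of $(\Sigma,S_{T-1})$. By Lemma~\ref{lm:step} and $q=\Theta(k)$,
\begin{equation}\label{eq:sample}
\E|\chi\cdot(\N_T-\nu_T^*)-\zeta|\le C_1/\sqrt k ,
\end{equation}
where $C_1$ does not depend on $L$.

In Steps 2 and 3 we replace $S_{T-1}$ by $\tilde S$ in the definitions of $\zeta$, $(A,Q)$ and $\xi_T$. By Lemma~\ref{lm:ext}(iii), this changes the relevant expectations by $O(LN^{-c})$. By (iv), $\E\langle Z_A,Q\rangle^2\le m+O(m^2N^{-c})$. This already gives the first assertion.

\emph{Step 2: The stored signs remain uncertain.}
Draw $Z'$ from the law of $Z$ given $\Sigma$, conditionally independently of $(Z,\tilde S)$. Let $D$ be the Hamming distance between $Z$ and $Z'$. Since $k=O(\log N)$, there is a constant $\delta>0$ such that Hamming balls of radius $\delta k$ have at most $N^{1/16}$ points.

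For each value of $\Sigma$, choose a ball of this radius that has the largest conditional probability of containing $Z$. Then $\Prob(D\le\delta k)$ is at most the probability that $Z$ lies in the chosen ball. The balls chosen for the set of values in Lemma~\ref{lm:ext}(ii) cover at most a fraction $N^{-1/16}$ of the cube. By (i), $\Prob(D\le\delta k)=o(1)$. Hence
\[
\E\sqrt D\ge\tfrac12\sqrt{\delta k}.
\]

\emph{Step 3: The fresh signs expose this uncertainty.}
Let $\xi_T'$ be $\xi_T$ with $Z'$ in place of $Z$. By (iv), the pairs $(\zeta,\xi_T)$ and $(\zeta,\xi_T')$ have the same law. The triangle inequality gives
\[
2\,\E|\zeta-L\lambda\cdot\xi_T|\ge L\,\E|\lambda\cdot(\xi_T-\xi_T')|\ge\frac{L\lambda_0}{2k}\,\E|\langle Z_A-Z_A',Q\rangle|.
\]
For uniform signs $Q$, the second and fourth moments give $\E|\langle z,Q\rangle|\ge\norm{z}_2/\sqrt3$ for every vector $z$. If $D_a$ is the Hamming distance in block $a$, then $\norm{Z_a-Z_a'}_2=2\sqrt{D_a}$ and $\sum_a\sqrt{D_a}\ge\sqrt D$. Given $(\Sigma,Z,Z')$, the pair $(A,Q)$ is $O(N^{-c})$-close to uniform. Therefore
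\[
\E|\langle Z_A-Z_A',Q\rangle|\ge\frac1n\,\E\sqrt D-O(mN^{-c}).
\]
Combining these estimates and returning to $S_{T-1}$, we obtain
\[
\E|\zeta-L\lambda\cdot\xi_T|\ge\frac{L\lambda_0\sqrt\delta}{8n\sqrt k}-O(LN^{-c}).
\]
Choose $L\ge1$ with $L\lambda_0\sqrt\delta/(8n)\ge C_1+3$, and subtract~\eqref{eq:sample}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\clip(z)=\max\{-1,\min\{1,z\}\}$, and define the mismatch
\[
\mis(\mu,\nu)=\big|\chi\cdot(\nu-\nu_T^*)-\clip\big(L\lambda\cdot(\mu-\mu_T^*)\big)\big|.
\]
Put $\Lambda=2L+3$ and $C_2=L_0\max\{\Lambda\norm{\chi}_\infty+2,\ \Lambda L+2L+2\}$. Define weights backward, for $\tau=T-1,\dots,0$, by
\begin{equation}\label{eq:weights}
\Lambda_\tau=1+C_2+2L_0\sum_{\tau<t<T}\Lambda_t .
\end{equation}
Consider the piecewise linear rewards
\begin{align*}
r^\circ_t(\mu,\nu)&=\Lambda_t\big(\norm{\nu-\nu_t^*}-\norm{\mu-\mu_t^*}\big),\qquad t<T,\\
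r^\circ_T(\mu,\nu)&=\Lambda\,\mis(\mu,\nu)+\norm{\nu-\nu_T^*}-(2L+1)\norm{\mu-\mu_T^*}.
\end{align*}
They penalize each team for leaving the reference flow.

In any play, let $e_t^{\mathrm B}$ and $e_t^{\mathrm R}$ be the expected distances of the two distributions from $\mu_t^*$ and $\nu_t^*$. Put $e_t=e_t^{\mathrm B}+e_t^{\mathrm R}$ and $E_t=\sum_{\tau<t}e_\tau$. The recursion~\eqref{eq:weights} gives the identity
\begin{equation}\label{eq:cancel}
\sum_{t<T}\big[\Lambda_t(e_t-2L_0E_t)-e_t\big]=C_2E_T .
\end{equation}

\paragraph{The coordinator game.}
In~\eqref{eq:dp}, Red chooses its next distribution after seeing Blue's. Starting from $s_0$, let Red use $\sigma^\circ$ before time $T-1$. At time $T-1$, let it use $\sigma^\circ+z\vartheta$ with $z=\clip(L\lambda\cdot(\mu_T-\mu_T^*))$. Comparison with the reference kernels gives
\[
e_t^{\mathrm R}\le L_0E_t\quad(t<T),\qquad \norm{\nu_T-\nu_T^*-z\eta}\le L_0E_T.
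\]
Hence $\mis\le\norm{\chi}_\infty L_0E_T$ and $e_T^{\mathrm R}\le Le_T^{\mathrm B}+L_0E_T$. It follows that
\[
r_t^\circ\le\Lambda_t(2L_0E_t-e_t)\quad(t<T),\qquad r_T^\circ+e_T\le C_2E_T .
\]
By~\eqref{eq:cancel}, every Blue play then satisfies
\begin{equation}\label{eq:A}
\sum_{t=0}^Tr_t^\circ(\mu_t,\nu_t)\le-\sum_{t=0}^Te_t .
\end{equation}

\paragraph{The finite game.}
Let Blue use the strategy constructed above. By~\eqref{eq:track} and Lemma~\ref{lm:gap},
\[
e_t^{\mathrm B}\le L_0E_t+O(\epsilon_N)\quad(t<T),\qquad e_T^{\mathrm B}\le k^{-1/2}+L_0E_T+O(\epsilon_N).
\]
The function $\clip$ is $1$-Lipschitz, and $|\clip(z)-z|\le z^2$. The same two results therefore give, for large $N$,
\[
\E\,\mis(S_T)\ge\frac2{\sqrt k}-\frac{L^2}k-LL_0E_T-O(\epsilon_N)\ge\frac1{\sqrt k}-LL_0E_T-O(\epsilon_N).
\]
Consequently,
\begin{align*}
\E r_t^\circ(S_t)&\ge\Lambda_t(e_t-2L_0E_t)-O(\epsilon_N),\qquad t<T,\\
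\E r_T^\circ(S_T)-e_T&=\Lambda\,\E\,\mis(S_T)-(2L+2)e_T^{\mathrm B}\ge k^{-1/2}-C_2E_T-O(\epsilon_N).
\end{align*}
By~\eqref{eq:cancel}, every Red strategy then satisfies
\begin{equation}\label{eq:B}
\E\sum_{t=0}^Tr_t^\circ(S_t)\ge k^{-1/2}+\sum_{t=0}^Te_t-O(\epsilon_N).
\end{equation}

\paragraph{An open set of rewards.}
Let $r_t=r_t^\circ+h_t$ with $\Lip(h_t)<1$ for all $t$, and put $h^*=\sum_th_t(s_t^*)$. In any play, the expected total of the $h_t$ differs from $h^*$ by at most $\sum_te_t$. So~\eqref{eq:A} and~\eqref{eq:B} give
\[
\Jc_0(s_0)\le h^*,\qquad \JN_b\ge h^*+k^{-1/2}-O(\epsilon_N).
\]
Since $\Jc_0$ is Lipschitz and $k=\Theta(\log N)$, we conclude that $\Gamma^N_b\ge c/\sqrt{\log N}$ for all large $N$. This proves case (b), and case (a) for $T=3$.

\paragraph{Case (a) with $T>3$.}
Extend the horizon-three rewards $r^\circ$ by zero. By~\eqref{eq:lip}, for all $r$ in a sufficiently small neighborhood of this sequence, the functions
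\[
r_0-r_0^\circ,\qquad r_1-r_1^\circ,\qquad r_2-r_2^\circ,\qquad \Jc_3-r_3^\circ
\]
have Lipschitz constants less than $1$. Blue uses the strategy above at times $0,1,2$ and then switches to $\alpha^*$. By the proof of Proposition~\ref{pr:basic}(i), its expected reward from time $3$ onward is at least $\E\Jc_3(S_3)-O(N^{-1/2})$. The horizon-three result, with terminal reward $\Jc_3$, completes the proof. \qed

\end{appendices}

\end{document}
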